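# A Short Proof of a Corrected Convergence Theorem for the Modified Proximal Symmetric ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the modified proximal symmetric ADMM (MPS-ADMM) of Shen, Zuo and Zhang for separable convex programs with $m$ blocks and linear constraints. We assume that the constraint blocks have full column rank and that a saddle point exists. Global convergence is derived from one monotonicity inequality and the continuity of the iteration, with no uniform bound on the stepsizes, no summation of residuals and no limit in the optimality conditions. The original theorem is false as printed, so we prove a corrected statement. For the first algorithm with its adaptive stepsize, we cover every relaxation factor in $(0,2)$ on exactly the part of the printed parameter range where the claim is true. The second algorithm is covered on the same range once one sign is reversed and its norm is adjusted. Constant stepsizes are covered under an explicit sufficient condition. Counterexamples show that none of these three restrictions can simply be dropped.

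**Keywords:** separable convex optimization, multiple blocks, symmetric ADMM, global convergence, paracontraction

## 1 Introduction

The problem studied in this paper is

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b;\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$

with $m\ge2$. Each $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, each $\mathcal X_i$ is nonempty, closed and convex, and each $A_i\in\mathbb R^{l\times n_i}$ has full column rank. We assume that the Lagrangian has a saddle point. For $\beta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(x_1,\dots,x_m,\lambda)=\sum_i\theta_i(x_i)-\lambda^T\Big(\sum_iA_ix_i-b\Big)+\frac\beta2\Big\|\sum_iA_ix_i-b\Big\|^2 .$$

When $m=2$, the alternating direction method of multipliers (ADMM) [3] minimizes $\mathcal L_\beta$ in one block after the other and then updates $\lambda$. The symmetric variant of He et al. [6] makes a damped multiplier update after each block. With three blocks, the direct extension of ADMM can diverge [1]. Jiang and Li [10] obtained a convergent three-block symmetric scheme by adding a correction step.

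Shen, Zuo and Zhang [12] extended that scheme to $m$ blocks. Their MPS-ADMM first computes the predictor

$$\begin{cases}
\tilde x_1^k=\arg\min\{\mathcal L_\beta(x_1,x_2^k,\dots,x_m^k,\lambda^k)\mid x_1\in\mathcal X_1\},\\[2pt]
r^k=\beta\big(A_1\tilde x_1^k+\sum_{i\ge2}A_ix_i^k-b\big),\qquad \lambda^{k+\frac12}=\lambda^k-\tau r^k,\qquad\tilde\lambda^k=\lambda^k-r^k,\\[2pt]
\tilde x_i^k=\arg\min\big\{\mathcal L_\beta(\tilde x_1^k,x_2^k,\dots,x_i,\dots,x_m^k,\lambda^{k+\frac12})+\frac{\sigma_i\beta}2\|x_i-x_i^k\|_{M_i}^2\mid x_i\in\mathcal X_i\big\},\quad i\ge2.
\end{cases}\tag{1.2}$$

Here $\sigma_i\ge0$, $\|x\|_M^2:=x^TMx$, and $M_i=A_i^T\overline M_iA_i$ with $\overline M_i$ symmetric and possibly indefinite. Algorithms 1 and 2 of [12] follow (1.2) by two different corrections. The stepsize is either a constant $\gamma\in(0,2)$ or an adaptive multiple $\gamma\gamma_k^*$ of it. Put

$$\rho:=\min_{2\le i\le m}\frac{1+\sigma_i\lambda_{\min}(\overline M_i)}{m-1}.\tag{1.3}$$

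The main result, [12, Theorem 3.2], asserts that both algorithms converge to a saddle point when $0<\tau<\rho$. In this generality it is false, for three reasons established in Section 4.

1. The argument in [12] relies on the stronger condition
$$\tau>0,\qquad(1+\tau)^2<4\rho.\tag{1.4}$$
This condition appears in its Lemma 2.3 and Remark 2.1, but not in the algorithms. For every other $\tau\in(0,\rho)$, the adaptive method can stall at a non-solution.
2. Even under (1.4), a constant stepsize $\gamma\in(0,2)$ can cause divergence.
3. Even under (1.4) and with the adaptive stepsize, Algorithm 2 can fail. Its correction contains a term with the wrong sign, which vanishes when $\tau=1$.

The proof in [12] works with five block matrices and three lemmas on positive definiteness. It then bounds the stepsizes from below, shows that the residuals vanish, takes limits in the optimality conditions, and recovers $x_1^k$ by a separate argument. The shortest alternatives we know go through general frameworks. He and Yuan [9] derive a contraction inequality from matrix conditions that must be checked for each method. He et al. [7] carry out this check, and the limiting argument, for a related primal-dual scheme. Latafat and Patrinos [11] and Giselsson [4] allow adaptive stepsizes. They use uniform estimates to drive a residual to zero and then invoke the closedness of a maximal monotone graph.

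Our aim is a self-contained proof with fewer steps. Under (1.4), it covers the adaptive Algorithm 1 and the repaired adaptive Algorithm 2 together, for all $\gamma\in(0,2)$. All the positivity needed comes from one Cauchy–Schwarz inequality and one completed square. The uniform estimates and the limits in the optimality conditions are then unnecessary: away from the solutions the iteration is continuous and strictly reduces the distance to each solution, so it cannot have a cluster point there.

The ingredients are classical. The contraction estimate is that of projection-contraction methods [5, 13], and the threshold $(1+\tau)^2/4$ also occurs for primal-dual methods [8]. The compactness argument is the one used for paracontractions by Elsner, Koltracht and Neumann [2]. Our formula for the norm is implicit in the congruence in [12, Lemma 2.1]. What we add is the shorter route through these ideas, the corrected statement and the counterexamples. The proof uses no result from the cited papers.

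Section 2 fixes the notation. Section 3 states the algorithm and proves convergence. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Variational characterization

Write

$$y=(x_2,\dots,x_m),\quad u=(x_1,y),\quad v=(y,\lambda),\quad w=(x_1,v),\quad B=[A_2,\dots,A_m],\quad A=[A_1,B].$$

Let $f_i$ equal $\theta_i$ on $\mathcal X_i$ and $+\infty$ elsewhere, and let $f(u)=\sum_if_i(x_i)$. The saddle points, which are the solutions of the variational inequality in [12], are the points $w^*$ with

$$A^T\lambda^*\in\partial f(u^*),\qquad Au^*=b.\tag{2.1}$$

We denote their set by $\mathcal W^*$ and the set of their $v$-parts by $\mathcal V^*$. The assumption $\mathcal W^*\neq\emptyset$ is also used in [12], and the conclusion cannot hold without it.

We recall one standard fact. If $H\succ0$, then $f_i(x)+\frac12\|x\|_H^2-q^Tx$ has a unique minimizer, characterized by $q-Hx\in\partial f_i(x)$. This minimizer is continuous in $q$. Indeed, if $x,x'$ correspond to $q,q'$, the monotonicity of $\partial f_i$ gives

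$$\|x-x'\|_H^2\le(q-q')^T(x-x').\tag{2.2}$$

### 2.2 Some notations

Let $D_i=A_i^TA_i+\sigma_iM_i$ and $D=\operatorname{diag}(D_2,\dots,D_m)$, and put $E_t=D-tB^TB$. Fix $\kappa>0$. For $v=(y,\lambda)$ and $d=(p,r)$ of the same shape, define linear maps $Q,N$ and a symmetric matrix $G$ by

$$Qd=\Big(\beta Dp-\tau B^Tr,\ \frac r\beta-Bp\Big),\qquad Nd=\big(p,\ \tau\beta Bp+\kappa(r-\beta Bp)\big),\tag{2.3}$$

$$\|v\|_G^2=\beta\|y\|_{E_\tau}^2+\frac1{\kappa\beta}\|\lambda-\tau\beta By\|^2.\tag{2.4}$$

The map $N$ is invertible because $\kappa>0$.

**Lemma 2.1** *We have $GN=Q$. Under (1.4), $D$ and $G$ are positive definite and $d^TQd>0$ for all $d\ne0$.*

**Proof** By (2.3) and (2.4),

$$v^TGNd=\beta y^TE_\tau p+\frac1\beta(\lambda-\tau\beta By)^T(r-\beta Bp)=v^TQd.$$

For $y\neq0$, put $S=(m-1)\sum_{i\ge2}\|A_ix_i\|^2>0$. Then $\|y\|_D^2\ge\rho S$ by (1.3), and $\|By\|^2\le S$ by Cauchy–Schwarz. Hence

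$$E_t\succ0\quad\text{for }0\le t<\rho.\tag{2.5}$$

Under (1.4), the number $t_0=(1+\tau)^2/4$ satisfies $0<\tau\le t_0<\rho$. So $D=E_0$ and $G$ are positive definite, and so is the form

$$d^TQd=\beta\|p\|_{E_{t_0}}^2+\frac1\beta\Big\|r-\frac{1+\tau}2\beta Bp\Big\|^2.\qquad\blacksquare$$

## 3 New proof

We first write both corrections as one scheme with parameter $\kappa$, and then prove that this scheme converges.

### 3.1 Algorithm

> **Algorithm A($\kappa$): MPS-ADMM for (1.1).**
>
> **Step 0:** Choose $\beta>0$, $\kappa>0$, $\gamma\in(0,2)$, parameters satisfying (1.4), and any $v^0$. Set $k=0$.
>
> **Step 1:** Compute $\tilde w^k=(\tilde x_1^k,\tilde v^k)$ by (1.2). Set $x_1^{k+1}=\tilde x_1^k$ and $d^k=v^k-\tilde v^k$.
>
> **Step 2:** If $d^k=0$, set $v^{k+1}=v^k$. Otherwise set
> $$v^{k+1}=v^k-\gamma_kNd^k,\qquad\gamma_k=\gamma\gamma_k^*,\qquad\gamma_k^*=\frac{(d^k)^TQd^k}{\|Nd^k\|_G^2}.\tag{3.1}$$
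>
> **Step 3:** Replace $k$ by $k+1$ and return to Step 1.

**Remark 3.1** Our $Q$ is the matrix $Q$ of [12]. For $\kappa=2\tau$, our $N$ and $G$ are its $N_1$ and $G_1$. Thus A($2\tau$) is exactly Algorithm 1 of [12] with the adaptive stepsize.

**Remark 3.2** Algorithm 2 of [12] is (3.1) with $N$ and $G$ replaced by

$$N_2d=\big(p,\ r+(1-\tau)\beta Bp\big),\qquad\|v\|_{G_2}^2=\beta\|y\|_{E_\tau}^2+\frac1\beta\|\lambda-\beta By\|^2.\tag{3.2}$$

Expanding as in Lemma 2.1 gives $G_2N_2=Q^T$, whereas the contraction argument requires $Q$. For $\kappa=1$ we have $Nd=(p,\ r-(1-\tau)\beta Bp)$. Thus A(1) is Algorithm 2 with one sign reversed and with the matching norm (2.4). For $\tau=1$ it is the adaptive Algorithm 2 exactly as printed.

### 3.2 Convergence analysis

We drop the index $k$ and regard $\tilde w$, $d=v-\tilde v=(p,r)$ and the next iterate $T(v)$ as functions of $v$. The component $r=\lambda-\tilde\lambda$ agrees with (1.2).

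Each subproblem in (1.2) has the form considered in (2.2), with $H=\beta A_1^TA_1$ or $H=\beta D_i$. Its vector $q$ is affine in $v$ or in $(\tilde x_1,v)$, respectively. Hence $\tilde w$ and $d$ are well defined and continuous in $v$. By (3.1), **$T$ is continuous at every $v$ with $d(v)\ne0$.**

**Lemma 3.1** *Assume (1.4). If $d=0$, then $(\tilde x_1,v)\in\mathcal W^*$. In all cases,*

$$(v-v^*)^TQd\ge d^TQd\qquad\text{for every }v^*\in\mathcal V^*.\tag{3.3}$$

**Proof** The optimality conditions of (1.2) are $A_1^T(\lambda-r)\in\partial f_1(\tilde x_1)$ and, with $p_i=x_i-\tilde x_i$,

$$A_i^T(\lambda-\tau r)-A_i^T(r-\beta A_ip_i)+\sigma_i\beta M_ip_i\in\partial f_i(\tilde x_i),\qquad i\ge2.$$

Together with the definition of $r$, they read

$$A^T\tilde\lambda+(0,\ \beta Dp-\tau B^Tr)\in\partial f(\tilde u),\qquad A\tilde u-b=\frac r\beta-Bp.\tag{3.4}$$

For $d=0$ this is (2.1). In general, the monotonicity of $\partial f$, applied to (3.4) and (2.1), gives

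$$0\le(\tilde y-y^*)^T(\beta Dp-\tau B^Tr)+(\tilde\lambda-\lambda^*)^T(A\tilde u-b)=(\tilde v-v^*)^TQd.$$

Since $\tilde v=v-d$, this is (3.3). $\blacksquare$

**Theorem 3.1** *Assume (1.4) and $\gamma\in(0,2)$. If $d(v)\ne0$, then for every $v^*\in\mathcal V^*$,*

$$\|T(v)-v^*\|_G^2\le\|v-v^*\|_G^2-\gamma(2-\gamma)\frac{(d^TQd)^2}{\|Nd\|_G^2}<\|v-v^*\|_G^2.\tag{3.5}$$

**Proof** For any $\alpha\ge0$, expand the square and use $GN=Q$ and (3.3):

$$\|v-\alpha Nd-v^*\|_G^2\le\|v-v^*\|_G^2-\alpha\big(2d^TQd-\alpha\|Nd\|_G^2\big).\tag{3.6}$$

Now take $\alpha=\gamma\,d^TQd/\|Nd\|_G^2$, which is positive by Lemma 2.1. $\blacksquare$

**Theorem 3.2** *Let the $A_i$ have full column rank, let $\mathcal W^*\neq\emptyset$, and assume (1.4). For all $\beta,\kappa>0$, $\gamma\in(0,2)$ and $v^0$, the sequence $\{w^k\}$ of Algorithm A($\kappa$) converges to a point of $\mathcal W^*$.*

**Proof** Fix $v^*\in\mathcal V^*$. By Theorem 3.1, $\|v^k-v^*\|_G$ is nonincreasing. Call its limit $\delta$. Some subsequence $v^{k_j}$ converges to a point $\bar v$, and $\|\bar v-v^*\|_G=\delta$.

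Suppose that $d(\bar v)\ne0$. Then $v^{k_j+1}=T(v^{k_j})\to T(\bar v)$, so $\|T(\bar v)-v^*\|_G=\delta$ as well. This contradicts (3.5). Hence $d(\bar v)=0$, and $(\tilde x_1(\bar v),\bar v)\in\mathcal W^*$ by Lemma 3.1.

We may therefore take $v^*=\bar v$. The corresponding $\delta$ is $0$, so $v^k\to\bar v$. By continuity, $x_1^{k+1}=\tilde x_1(v^k)\to\tilde x_1(\bar v)$. $\blacksquare$

This finishes the proof of the main theorem. The same argument handles constant stepsizes.

**Corollary 3.1** *Theorem 3.2 remains true with $\gamma_k\equiv\gamma\in(0,2)$ if $Q+Q^T-\gamma N^TGN\succ0$. This holds whenever*

$$(2-\gamma)(2-\kappa\gamma)(\rho-\tau)>(1-\tau)^2.\tag{3.7}$$

**Proof** The map $T$ is continuous, and (3.6) with $\alpha=\gamma$ gives a strict decrease when $d\neq0$. So the proof of Theorem 3.2 applies unchanged. Next, (3.7) implies $\kappa\gamma<2$ and

$$t:=\tau+\frac{(1-\tau)^2}{(2-\gamma)(2-\kappa\gamma)}<\rho.$$

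By (2.5), the following form is then positive definite:

$$2d^TQd-\gamma\|Nd\|_G^2=(2-\gamma)\beta\|p\|_{E_t}^2+\frac{2-\kappa\gamma}\beta\Big\|r-\beta Bp+\frac{1-\tau}{2-\kappa\gamma}\beta Bp\Big\|^2.\qquad\blacksquare$$

For $\kappa=2\tau$, the matrix in Corollary 3.1 is the matrix $P_1$ of [12], which the original argument also needs to be positive definite.

## 4 Counterexamples

This section justifies the changes to the printed statement. It is not needed for the proofs above. We use the problem

$$\min\{0\mid x_1+\dots+x_m=0;\ x_1\in\mathcal X_1,\ x_2,\dots,x_m\in\mathbb R\},\tag{4.1}$$

with $\beta=1$ and $1+\sigma_i\overline M_i=(m-1)\rho$ for all $i\geq2$. Every $m\ge2$ and $\rho>0$ can be obtained in this way. Every saddle point has $\lambda^*=0$.

We start from a *symmetric* point, meaning $x_2=\dots=x_m$. All the algorithms preserve this property. Put $Y=By$ and $P=Bp$. Then $D_ip_i=\rho P$, and (3.4) and (2.3) give

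$$\rho P=(1+\tau)r-\lambda,\qquad d^TQd=\rho P^2-(1+\tau)rP+r^2.\tag{4.2}$$

These formulas hold whether or not (1.4) does.

### 4.1 The model with a fixed first block

Let $\mathcal X_1=\{0\}$. Then $r=Y$, and the only symmetric point of $\mathcal V^*$ is $0$.

**Proposition 4.1** *Let $0<\tau<\rho\le(1+\tau)^2/4$. With the adaptive stepsize and any $\gamma$, Algorithms 1 and 2 of [12] have a fixed point outside $\mathcal V^*$. So does the iteration (3.1) for every $\kappa>0$.*

**Proof** The equation $\rho s^2-(1+\tau)s+1=0$ has a real root $s$. Start from $Y=1$ and $\lambda=1+\tau-\rho s$, which is not a solution. By (4.2), $r=1$, $P=s$ and $d^TQd=0$. The denominator of the stepsize is positive, because $d\ne0$ and $G,G_2\succ0$ by (2.5). The stepsize is therefore zero. $\blacksquare$

One instance is $m=3$, $\sigma_i=0$, $\tau=\frac5{12}$ and $(x_2,x_3,\lambda)=(\frac12,\frac12,\frac23)$. Together with Theorem 3.2, the proposition settles the adaptive Algorithm 1 on the printed range $0<\tau<\rho$: it converges to a saddle point for all problems and starting points **if and only if** (1.4) holds.

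**Proposition 4.2** *Assume (1.4), $\tau<1$ and $2\tau\le\gamma<2$. Then the adaptive Algorithm 2 of [12], started from any symmetric $v^0\ne0$, does not converge to a solution.*

**Proof** Use $G_2N_2=Q^T$, $Y=r$ and (4.2):

$$v^TG_2N_2d=Y(\rho P-r)+\lambda(r-\tau P)=\tau\,d^TQd.$$

A symmetric $v\ne0$ has $d\neq0$ by Lemma 3.1. Its successor $v^+$ therefore satisfies

$$\|v^+\|_{G_2}^2=\|v\|_{G_2}^2+\gamma(\gamma-2\tau)\frac{(d^TQd)^2}{\|N_2d\|_{G_2}^2}\ge\|v\|_{G_2}^2.$$

The iterates remain symmetric and stay away from $0$. $\blacksquare$

### 4.2 The model with a free first block

Let $\mathcal X_1=\mathbb R$. Then $\tilde\lambda=0$, so $r=\lambda$ and $P=\tau\lambda/\rho$. The multiplier updates of Algorithms 1 and 2 of [12] become, respectively,

$$\lambda^{k+1}=\Big[1-\gamma_k\Big(2\tau-\frac{\tau^2}\rho\Big)\Big]\lambda^k,\qquad\lambda^{k+1}=\Big[1-\gamma_k\Big(1+\frac{\tau(1-\tau)}\rho\Big)\Big]\lambda^k.$$

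Take $\lambda^0\neq0$. Both of the following choices satisfy (1.4).

- For $\tau=1$, $\rho=2$ and $\gamma_k\equiv\frac32$, Algorithm 1 gives $\lambda^{k+1}=-\frac54\lambda^k$, which diverges.
- For $\tau=3$ and $\rho=6$, Algorithm 2 gives $\lambda^k\equiv\lambda^0\ne\lambda^*$, **whatever stepsizes are used**.

The contraction inequality claimed for Algorithm 2 in [12, Theorem 3.1] also fails here, for every $\tau\neq1$. Indeed, every point $v^*=(y^*,0)$ lies in $\mathcal V^*$, and

$$(v^*)^TG_2N_2d=(\rho P-r)By^*=(\tau-1)\lambda\,By^*.$$

For $\lambda\ne0$ and any nonzero stepsize, $\|v^+-v^*\|_{G_2}^2-\|v-v^*\|_{G_2}^2$ is thus a nonconstant affine function of $y^*$. It is positive for some $y^*$.

## 5 Conclusions

Under condition (1.4), the convergence of the adaptive Algorithm 1 of [12] and of the repaired Algorithm 2 follows from the inequality (3.3) and continuity. For these two methods, (1.4) is sharp within the printed range of $\tau$. The theorem as printed is false, and we have proved a corrected version of it.

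We have not classified two remaining cases. One is that of constant stepsizes outside Corollary 3.1. The other is the unrepaired Algorithm 2 with $\tau\ne1$ at parameters not excluded in Section 4, such as $\tau<1$ and $\gamma<2\tau$. The argument of [12] does not establish convergence in these cases either.
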